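# A Short Proof of Efficiency for Parsimonious Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regression of a tensor response on a vector predictor, Li and Zhang (2017) proposed an envelope estimator. Their main theorem says that, under normal errors, it is the maximum likelihood estimator, is asymptotically normal, and is at least as efficient as least squares. We give a short proof that does not use the theory of overparameterized models. A few columns of a Krylov matrix provide an explicit smooth map that sends every parameter near the truth into the envelope model and fixes the parameters already in it. Two first-order expansions then show that the envelope estimator is asymptotically an orthogonal projection of the unconstrained estimator. The same map shows that alternating minimization reaches the global maximum of the likelihood in large samples, and it leads to a closed form for the asymptotic covariance.

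**Key Words:** Asymptotic efficiency; envelope method; Krylov subspace; separable covariance; tensor regression.

## 1 Introduction

In imaging studies the response of a subject is often a whole array, such as a brain scan, and one asks how it changes with a few covariates. Regressing one entry at a time ignores the structure of the array. Li and Zhang (2017) assume instead that, along each mode, some linear combinations of the response are unrelated both to the predictors and to the remaining combinations. Their Theorem 2 states that the resulting estimator is asymptotically normal, with covariance no larger than that of ordinary least squares (OLS). Our aim is a simple and complete proof of this theorem. All references to their numbering are to the arXiv version.

Three bodies of earlier work are relevant. The first is the asymptotic theory of envelopes, begun by Cook et al. (2010). Its standard argument writes the model in terms of basis matrices, which are not identifiable, and applies Proposition 4.1 of Shapiro (1986) on overparameterized models. See Cook et al. (2013), Ding and Cook (2018) and, for a recent appeal to this argument, Chang et al. (2026). The covariance formulas of Li and Zhang are of this type; their proofs are in a supplement that we have not seen. A complete proof along this route must recast the likelihood as a discrepancy function, establish consistency, and check that the Jacobian has locally constant rank. It then relies on the general theorem to remove the redundant parameters.

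The second is the description of a constrained estimator as a projection of the unconstrained one (Chernoff, 1954; Aitchison and Silvey, 1958; Geyer, 1994). This picture is classical, and the work in any particular model is to justify it. The third is the description of an envelope as a Krylov subspace, known from partial least squares (Helland, 1990; Cook et al., 2007, 2013).

In this article we use the Krylov description to justify the projection picture directly. This has three benefits. First, the proof of the limit law involves only the identifiable coefficient and covariance. It needs no Jacobian of a parameterization, no rank condition, no generalized inverse and no implicit function theorem. Its only analytic tools are Taylor's formula, the strong law and the central limit theorem. Second, we prove that the limit of the alternating algorithm is the maximum likelihood estimator (MLE) in large samples, which monotone descent alone does not imply. Third, the companion results on consistency and joint efficiency follow quickly, as does an explicit asymptotic covariance.

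Section 2 collects notation and facts on the unconstrained model. Section 3 introduces the envelope model and the smooth map, and Section 4 defines the estimators. Section 5 states the theorems, and Section 6 discusses their scope. The Supplementary Materials at the end contain the proofs. The proof of asymptotic normality and efficiency of the MLE consists of S.1, S.2 and the first half of S.4.

## 2 Preparations

### 2.1 Tensor notations

We use the standard vectorization $\mathrm{vec}(B)$, mode-$k$ matricization $B_{(k)}$ and mode-$k$ product $B\times_k A$ (Kolda and Bader, 2009). The response has dimensions $r_1\times\cdots\times r_m$, and $r=\prod_k r_k$. A coefficient tensor $B\in\mathbb R^{r_1\times\cdots\times r_m\times p}$ is identified with the $r\times p$ matrix $\beta=B_{(m+1)}^\top$, so that $\mathrm{vec}(B)=\mathrm{vec}(\beta)$. We write $\bigotimes A_k$ for $A_m\otimes\cdots\otimes A_1$, and $A_{-k}$ for this product with $A_k$ omitted. All projections are orthogonal, and $Q_k=I-P_k$.

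### 2.2 Multivariate response linear model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. observations from
$$
\mathrm{vec}(Y)=\mu+\beta_0X+\varepsilon .
$$
Here $\mathrm{cov}(X)=\Sigma_X>0$, and $\varepsilon$ is independent of $X$ with mean zero and covariance $\Sigma_0>0$. We remove $\mu$ by centering the data. Let $b$ be the OLS coefficient, and let $S$ and $S_X$ be the sample covariances of the residuals and predictors, with divisor $n$.

Let $\mathcal H$ be the vector space of pairs $h=(\beta,\Sigma)$ with $\Sigma$ symmetric, and let $\mathcal H_+$ be the open subset where $\Sigma>0$. The true parameter is $h_0=(\beta_0,\Sigma_0)$, and its unconstrained estimator is $s=(b,S)$. Up to constants, the negative normal log-likelihood is
$$
\ell(h)=\log|\Sigma|+\mathrm{tr}\big[\Sigma^{-1}\{S+(\beta-b)S_X(\beta-b)^\top\}\big].
$$
We work with $L(h)=\{\ell(h)-\ell(s)\}/2$, suppressing its dependence on $n$. Gradients, adjoints (written $^*$) and projections in $\mathcal H$ refer to the Fisher inner product, whose norm is
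$$
\|(\alpha,\Delta)\|^2=\mathrm{tr}(\Sigma_0^{-1}\alpha\Sigma_X\alpha^\top)+\tfrac12\mathrm{tr}\{(\Sigma_0^{-1}\Delta)^2\}. \tag{1}
$$
The following facts are standard and do not involve envelopes.

**Proposition 1.** *With probability one, $s\to h_0$ and the following two statements hold.*

*(a) For large $n$, the sets $\{L\le c\}$ are compact. A sequence $g_n\in\mathcal H_+$ tends to $h_0$ if and only if $L(g_n)\to0$.*

*(b) For large $n$, $\nabla L(s)=0$. Moreover, $\nabla^2L(g_n)\to I$ whenever $g_n\to h_0$.*

*If $\varepsilon$ has finite fourth moments, then $\sqrt n(s-h_0)$ converges in distribution to a centered normal vector $Z$. If $\varepsilon$ is normal, then $Z$ is standard normal for the inner product (1).*

## 3 Models

### 3.1 Tensor envelope

A covariance is *separable* if $\Sigma=\bigotimes\Sigma_k$ with each $\Sigma_k>0$. Its factors can be read from its entries. For any $h\in\mathcal H_+$, let $\tau(h)$ be the first diagonal entry of $\Sigma$. Let $C_k(h)$ be the $r_k\times r_k$ principal submatrix of $\Sigma/\tau(h)$ obtained by setting every tensor index except the $k$th equal to 1. Then $\Sigma$ is separable exactly when $\Sigma=\tau\bigotimes C_k$, and in that case $C_k$ is proportional to $\Sigma_k$.

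Call a projection $P_k$ on $\mathbb R^{r_k}$ *admissible* for $h$ if
$$
P_kB_{(k)}=B_{(k)},\qquad P_kC_k=C_kP_k. \tag{2}
$$
These conditions are the algebraic form of the generalized sparsity principle of Li and Zhang. They say that the range of $P_k$ contains $\mathrm{span}(B_{(k)})$ and is invariant under $C_k$. The smallest such subspace is the mode-$k$ *envelope* $\mathcal E_k(h)$.

Throughout, $\Sigma_0$ is separable and the dimensions $u_k=\dim\mathcal E_k(h_0)$ are known. The envelope model is
$$
\mathcal M=\{h\in\mathcal H_+:\ \Sigma\text{ is separable, and each mode }k\text{ has an admissible projection of rank }u_k\}.
$$
It contains $h_0$. It is closed in $\mathcal H_+$, because its defining equations are continuous and the projections of a given rank form a compact set.

### 3.2 A smooth map onto the model

The next proposition carries the proof.

**Proposition 2.** *There are an open ball $\mathcal N\subset\mathcal H_+$ around $h_0$ and smooth maps $h\mapsto P_k(h)$ on $\mathcal N$, whose values are projections of rank $u_k$, with the following properties.*

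*(a) If $h\in\mathcal N$ has an admissible projection of rank $u_k$ in mode $k$, then it equals $P_k(h)$ and its range is $\mathcal E_k(h)$.*

*(b) Put $\Lambda_k=P_kC_kP_k+Q_kC_kQ_k$, as a function of $h$. The smooth map*
$$
R(h)=\Big(\big\{\textstyle\bigotimes P_k(h)\big\}\beta,\ \ \tau(h)\bigotimes\Lambda_k(h)\Big) \tag{3}
$$
*sends $\mathcal N$ into $\mathcal M$, and $R(h)=h$ for all $h\in\mathcal M\cap\mathcal N$.*

We write $D=R'(h_0)$, let $\mathcal T$ be the range of $D$, and let $\Pi$ be the projection onto $\mathcal T$. The proof of the main theorem never computes these objects.

## 4 Estimation

### 4.1 Iterative estimator

The envelope MLE is a minimizer $\hat h$ of $\ell$ over $\mathcal M$. Li and Zhang compute it by alternating partial minimization. An *update of mode $k$* holds $P_j$ and $C_j$ fixed for $j\ne k$. It minimizes $\ell$ over the remaining parameters, subject to separability, to (2) in every mode, and to $\mathrm{rank}(P_k)=u_k$. The feasible set is closed in $\mathcal H_+$, so a minimizer exists for large $n$ by Proposition 1(a). Our results hold for any measurable choice of minimizers.

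The proofs use only this definition, but we record how it gives their objective function. Since $\bigotimes P_j$ commutes with $\Sigma$, the optimal coefficient is $(\bigotimes P_j)b$. The matricized residuals are then $P_k\delta_{i(k)}+Q_kY_{i(k)}$, where $\delta_i$ is the residual obtained with $I$ in place of $P_k$. Put
$$
M_k=\frac{r_k}{nr}\sum_i\delta_{i(k)}\Sigma_{-k}^{-1}\delta_{i(k)}^\top,\qquad
N_k=\frac{r_k}{nr}\sum_iY_{i(k)}\Sigma_{-k}^{-1}Y_{i(k)}^\top .
$$
Write $P_k=\Gamma_k\Gamma_k^\top$ and $\Sigma_k=\Gamma_k\Omega_k\Gamma_k^\top+\Gamma_{0k}\Omega_{0k}\Gamma_{0k}^\top$, with $(\Gamma_k,\Gamma_{0k})$ orthogonal. The optimal blocks are $\Omega_k=\Gamma_k^\top M_k\Gamma_k$ and $\Omega_{0k}=\Gamma_{0k}^\top N_k\Gamma_{0k}$. Since $|\Gamma_{0k}^\top N_k\Gamma_{0k}|=|N_k|\,|\Gamma_k^\top N_k^{-1}\Gamma_k|$, it remains to minimize
$$
\log|\Gamma_k^\top M_k\Gamma_k|+\log|\Gamma_k^\top N_k^{-1}\Gamma_k|, \tag{4}
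$$
which is the objective in their Algorithm 1.

The initial value is a minimizer $h_{\rm OLS}=(b,\Sigma^{(0)})$ of $\ell$ under separability alone, with all $P_j=I$. In the first round, each mode $k$ is updated separately from this initial value. This gives a point $h^{[k]}$ and a projection $P_k^{os}$, and these are combined into
$$
g^{1}=\Big(\big\{\textstyle\bigotimes P_k^{os}\big\}b,\ \ \tau(h_{\rm OLS})\bigotimes C_k(h^{[k]})\Big)\in\mathcal M .
$$
The modes are then updated cyclically, giving $g^2,g^3,\dots$. The *iterative estimator* $h_{\rm ENV}$ is the limit, with coefficient $\widehat B_{\rm ENV}$ and projections $P_k^{it}$. We show in S.4 that the limit exists for large $n$, and that the order of the updates is immaterial.

We follow Li and Zhang's description of their updates as partial likelihood maximizers. Their printed equation for $\Omega_k$ differs from the partial maximizer above, since it sums only the core residuals but divides by $nr/r_k$. Multiplying that equation by $\Omega_k^{-1}$ and taking traces forces $u_k/r_k$ to be the same for all $k$, so it cannot be taken literally in general.

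### 4.2 One-step estimator

The *one-step estimator* stops at $g^1$. Its projections $P_k^{os}$ minimize (4) at the initial value, and we denote its coefficient by $\widehat B^{os}_{\rm ENV}$.

## 5 Asymptotics

Theorems 1 to 4 correspond to the theorems with the same numbers in Li and Zhang (2017). The true coefficient tensor is denoted by $B_0$.

### 5.1 Consistency

**Theorem 1.** *If $\varepsilon$ has finite fourth moments, then $P_k^{it}$ and $P_k^{os}$ are $\sqrt n$-consistent for the projection onto $\mathcal E_k(h_0)$, and $\widehat B_{\rm ENV}$ and $\widehat B^{os}_{\rm ENV}$ are $\sqrt n$-consistent for $B_0$.*

### 5.2 Asymptotic normality

We now state the main theorem.

**Theorem 2.** *Suppose that $\varepsilon$ is normal. With probability one, for all large $n$, the MLE in $\mathcal M$ exists, is unique, and equals $h_{\rm ENV}$. In particular, $\widehat B_{\rm ENV}$ and $P_k^{it}$ are the MLEs of the coefficient and of the envelope projections. Moreover, in distribution,*
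$$
\sqrt n\,\mathrm{vec}(\widehat B_{\rm ENV}-B_0)\to N(0,U_{\rm ENV}),\qquad
\sqrt n\,\mathrm{vec}(\widehat B_{\rm OLS}-B_0)\to N(0,U_{\rm OLS}),
$$
*and $U_{\rm ENV}\le U_{\rm OLS}=\Sigma_X^{-1}\otimes\Sigma_0$.*

The theorem rests on the expansion
$$
\hat h-h_0=\Pi(s-h_0)+o(\|s-h_0\|)\quad\text{almost surely}. \tag{5}
$$
It comes from linearizing two facts: $\hat h$ is a fixed point of $R$, and $\hat h$ is an unconstrained minimizer of $L\circ R$.

The remaining two theorems express (5) in coordinates. The separable model has parameter $\phi=(B,\Sigma_1,\dots,\Sigma_m)$. The envelope model has parameter $\xi=(\Theta,\{(\Gamma_k,\Gamma_{0k}),\Omega_k,\Omega_{0k}\}_k)$, where $(\Gamma_k,\Gamma_{0k})$ ranges over orthogonal matrices and $B=\Theta\times_1\Gamma_1\cdots\times_m\Gamma_m$. From here to the end of the section, these quantities take their true values. Define $D_k$ by
$$
D_k\mathrm{vec}(A)=\mathrm{vec}(B\times_k\Gamma_{0k}A\Gamma_k^\top),\qquad A\in\mathbb R^{(r_k-u_k)\times u_k}.
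$$
Put $\Xi_k=\Gamma_k^\top B_{(k)}(\Sigma_X\otimes\Sigma_{-k}^{-1})B_{(k)}^\top\Gamma_k$ and
$$
J_k=\Xi_k\otimes\Omega_{0k}^{-1}+\frac r{r_k}\big(\Omega_k\otimes\Omega_{0k}^{-1}+\Omega_k^{-1}\otimes\Omega_{0k}-2I\big).
$$

**Theorem 3.** *Suppose that $\varepsilon$ is normal. The estimator $(\bigotimes\Gamma_k\Gamma_k^\top)b$, which uses the true envelopes, is $\sqrt n$-consistent and asymptotically normal with covariance $U_\Gamma=\Sigma_X^{-1}\otimes\bigotimes\Gamma_k\Omega_k\Gamma_k^\top$. When the envelopes are estimated,*
$$
U_{\rm ENV}=U_\Gamma+\sum_{k:\,0<u_k<r_k}D_kJ_k^{-1}D_k^\top . \tag{6}
$$

Li and Zhang give $U_\Gamma$, but describe $U_{\rm ENV}$ only as a block of a larger matrix. Formula (6) shows that each mode adds its own cost. For $m=1$ it is the formula of Cook et al. (2010).

Finally, use the coordinates $(\mathrm{vec}\,\beta,\mathrm{vech}\,\Sigma)$ on $\mathcal H$. Let $J$ be the matrix of (1), which is the Fisher information. Let $H=\partial h/\partial\phi$ and $K=\partial h/\partial\xi$, and let $P_A=I-Q_A$ denote the Euclidean projection onto $\mathrm{span}(A)$.

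**Theorem 4.** *Suppose that $\varepsilon$ is normal. Then $\sqrt n(h_{\rm OLS}-h_0)$ and $\sqrt n(h_{\rm ENV}-h_0)$ have centered normal limits, with covariances $V_{\rm OLS}=H(H^\top JH)^\dagger H^\top$ and $V_{\rm ENV}=K(K^\top JK)^\dagger K^\top$. Furthermore,*
$$
V_{\rm OLS}-V_{\rm ENV}=J^{-1/2}(P_{J^{1/2}H}-P_{J^{1/2}K})J^{-1/2}=J^{-1/2}P_{J^{1/2}H}Q_{J^{1/2}K}J^{-1/2}\ge0 .
$$

## 6 Discussion

The envelope structure enters the limit law only through Proposition 2. Repeated eigenvalues, including eigenvalues shared by $\Omega_k$ and $\Omega_{0k}$, need no separate treatment. The assumption that $u_k$ is the true envelope dimension is used to select $u_k$ independent Krylov columns.

Sampling assumptions enter only through Proposition 1. Fixed predictors with $S_X\to\Sigma_X>0$ are therefore also covered, using Kolmogorov's strong law and Lindeberg's theorem there. Expansion (5) does not use normality, so the estimator is asymptotically normal under finite fourth moments as well. Normality is used in the comparison of covariances.

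We have taken each minimization of (4) to be exact. For the one-step estimator, Li and Zhang also suggest approximating it by the sequential algorithm of Cook and Zhang (2016). Our Theorem 1 does not cover that approximation, which plays no part in Theorems 2 to 4.

## Supplementary Materials

### S.1 Proof of Proposition 1

By the strong law, $(s,S_X)\to(h_0,\Sigma_X)$ almost surely. If $\lambda_1,\dots,\lambda_r$ are the eigenvalues of $\Sigma^{-1}S$, then
$$
2L(h)=\sum_j(\lambda_j-1-\log\lambda_j)+\mathrm{tr}\{\Sigma^{-1}(\beta-b)S_X(\beta-b)^\top\},
$$
and every term is nonnegative. Thus $L\le c$ confines the $\lambda_j$ to a compact subinterval of $(0,\infty)$, which shrinks to $\{1\}$ as $c\to0$. The last term then bounds $\beta-b$, by a bound that tends to zero with $c$. This proves compactness and the "if" part of (a). The "only if" part follows from continuity.

Since $s$ minimizes $L$, we have $\nabla L(s)=0$. Expanding the last display gives
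$$
2L\{s+(\alpha,\Delta)\}=\mathrm{tr}(S^{-1}\alpha S_X\alpha^\top)+\tfrac12\mathrm{tr}\{(S^{-1}\Delta)^2\}+O(\|(\alpha,\Delta)\|^3).
$$
The quadratic part tends to (1). As $L$ is jointly smooth in $(h,s,S_X)$, (b) follows.

Put $\tilde X=X-EX$. The formulas for $b$ and $S$ give
$$
\sqrt n(s-h_0)=n^{-1/2}\sum_i\big(\varepsilon_i\tilde X_i^\top\Sigma_X^{-1},\ \varepsilon_i\varepsilon_i^\top-\Sigma_0\big)+o_p(1),
$$
and the central limit theorem applies. The inner product of a summand with $(\alpha,\Delta)$ is, up to an additive constant,
$$
\varepsilon^\top\Sigma_0^{-1}\alpha\tilde X+\tfrac12\varepsilon^\top\Sigma_0^{-1}\Delta\Sigma_0^{-1}\varepsilon .
$$
These two terms are uncorrelated. For normal $\varepsilon$, their variances are the two terms of (1), so $Z$ is standard normal. ∎

### S.2 Proof of Proposition 2

By the Cayley–Hamilton theorem, $\mathcal E_k(h)$ is the column space of the Krylov matrix
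$$
\big(B_{(k)},\ C_kB_{(k)},\ \dots,\ C_k^{r_k-1}B_{(k)}\big).
$$
Choose $u_k$ columns that are linearly independent at $h_0$, and let $G_k(h)$ consist of the columns in those positions. They depend smoothly on $h$, and they stay independent on the closure of a small ball $\mathcal N$, which we take inside $\mathcal H_+$. Set
$$
P_k(h)=G_k(G_k^\top G_k)^{-1}G_k^\top,
$$
with $P_k(h)=0$ if $u_k=0$.

If $P$ is admissible for $h\in\mathcal N$ and has rank $u_k$, then
$$
\mathrm{span}\,G_k(h)\subseteq\mathcal E_k(h)\subseteq\mathrm{range}(P).
$$
The outer spaces both have dimension $u_k$, so all three coincide. This is (a).

Each $\Lambda_k(h)$ is positive definite and commutes with $P_k(h)$. Hence $P_k(h)$ is admissible for $R(h)$, and $R(h)\in\mathcal M$. If $h\in\mathcal M\cap\mathcal N$, then $P_k(h)$ is admissible for $h$ by (a). So $\{\bigotimes P_k(h)\}\beta=\beta$ and $\Lambda_k=C_k$, which gives $R(h)=h$. ∎

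### S.3 Proof of Theorem 1

Call an estimator of $h_0$ *good* if it is strongly consistent and $\sqrt n$-consistent. By Proposition 1(b), $L(g)=\{\frac12+o(1)\}\|g-s\|^2$ whenever $g\to h_0$. Together with Proposition 1(a) and the fact that $s$ is good, this gives a comparison rule: *if $g$ is good and $L(g')\le L(g)$, then $g'$ is good.*

Comparison with $h_0$ shows that $h_{\rm OLS}$ is good. In $h_0$, replace $C_j(h_0)$ by $C_j(h_{\rm OLS})$ for all $j\ne k$. The resulting point is good, and it is feasible for the first update of mode $k$. Hence $h^{[k]}$ is good.

By Proposition 2(a), $P_k^{os}=P_k(h^{[k]})$ for large $n$. Since $P_k$, $C_k$ and $\tau$ are smooth, $P_k^{os}$ is $\sqrt n$-consistent and $g^1$ is good. Later updates do not increase $L$, so $h_{\rm ENV}$ is good, and $P_k^{it}=P_k(h_{\rm ENV})$ is $\sqrt n$-consistent. (The existence of the limit $h_{\rm ENV}$ is proved below from $g^1\to h_0$, without normality.) ∎

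### S.4 Proof of Theorem 2

We argue on the event of probability one in Proposition 1, with $n$ large.

**Limit law and efficiency of the MLE.** Since $\mathcal M$ is closed, Proposition 1(a) shows that $L$ has a minimizer $\hat h$ on $\mathcal M$. Also $L(\hat h)\le L(h_0)\to0$, so $\hat h\to h_0$. By Proposition 2(b), $\hat h$ is fixed by $R$ and minimizes $L\circ R$ on the open set $\mathcal N$. Thus
$$
R(\hat h)=\hat h,\qquad R'(\hat h)^*\nabla L(\hat h)=0. \tag{7}
$$

Put $d=\hat h-h_0$ and $e=s-h_0$. The first equation in (7) gives $d=R(\hat h)-R(h_0)=Dd+o(\|d\|)$, and therefore
$$
(I-\Pi)d=o(\|d\|).
$$
In the second equation, $R'(\hat h)=D+o(1)$, and $\nabla L(\hat h)=\{I+o(1)\}(d-e)$ by Proposition 1(b). Hence $D^*(d-e)=o(\|d-e\|)$. The linear maps $D^*$ and $\Pi$ have the same kernel, so
$$
\Pi(d-e)=o(\|d-e\|).
$$
Adding the two displays gives $d-\Pi e=o(\|d\|+\|e\|)$. This forces $\|d\|=O(\|e\|)$, and (5) follows.

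Consequently $\sqrt n\,e\to Z$ and $\sqrt n\,d\to\Pi Z$ in distribution. Since $Z$ is standard normal, $\Pi Z$ and $Z-\Pi Z$ are independent. In any coordinates, therefore,
$$
\mathrm{cov}(Z)-\mathrm{cov}(\Pi Z)=\mathrm{cov}(Z-\Pi Z)\ge0 .
$$
The coefficient block of this inequality is $U_{\rm OLS}-U_{\rm ENV}\ge0$. The formula $U_{\rm OLS}=\Sigma_X^{-1}\otimes\Sigma_0$ is read from (1).

**The iteration converges to the unique MLE.** By S.3, $L(g^1)\to0$, so the compact sets $\mathcal L_n=\{L\le L(g^1)\}$ shrink to $h_0$. They contain every iterate and every minimizer $\hat h$. Separate the arguments in (3) by writing
$$
\Psi(x;y_1,\dots,y_m)=\Big(\big\{\textstyle\bigotimes P_k(y_k)\big\}\beta(x),\ \ \tau(x)\bigotimes\Lambda_k(y_k)\Big),
$$
so that $R(x)=\Psi(x;x,\dots,x)$. Let $\rho$ be either $R$ or a map $x\mapsto\Psi(x;g,\dots,x,\dots,g)$, with $g\in\mathcal N$ fixed and $x$ in one mode. The second derivatives of these maps have a common bound on $\mathcal N$.

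For large $n$, if $\rho$ fixes both $g,h\in\mathcal L_n$ and $\rho'(g)^*\nabla L(g)=0$, then
$$
L(h)-L(g)\ge\tfrac14\|h-g\|^2. \tag{8}
$$
To see this, note that $h-g=\rho'(g)(h-g)+O(\|h-g\|^2)$, an estimate familiar from sets of positive reach (Federer, 1959). Uniformly on the convex hull of $\mathcal L_n$, Proposition 1(b) gives $\nabla L=o(1)$ and $\nabla^2L=I+o(1)$. Hence $\langle\nabla L(g),h-g\rangle=o(\|h-g\|^2)$, and Taylor's formula gives (8).

Now fix a large $n$. Suppose that an update of mode $k$ moves an iterate $h$ to $g$. By Proposition 2(a), the two points have the same $P_j$ and $\Lambda_j$ for $j\ne k$. So both are fixed by $\rho(x)=\Psi(x;g,\dots,x,\dots,g)$, with $x$ in mode $k$. Every point $\Psi(x;g,\dots,y_k,\dots,g)$ is feasible for this update, and $g$ is optimal. Therefore
$$
\partial_x(L\circ\Psi)=0\quad\text{and}\quad\partial_{y_k}(L\circ\Psi)=0\qquad\text{at }(g;g,\dots,g). \tag{9}
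$$
Thus (8) applies to each step. Since $L(g^t)$ decreases and is nonnegative, $\|g^{t+1}-g^t\|\to0$ as $t\to\infty$.

Let $g$ be a limit point of the iterates. Because the steps tend to zero, $g$ is, for every $k$, a limit of iterates just updated in mode $k$. So (9) holds at $g$ for all $k$, and the chain rule gives $R'(g)^*\nabla L(g)=0$. Applying (8) with $\rho=R$ and any minimizer $\hat h$ yields
$$
0\ge L(\hat h)-L(g)\ge\tfrac14\|\hat h-g\|^2 .
$$
Every limit point therefore equals every minimizer. By compactness, the MLE is unique and $g^t\to\hat h$. The projections converge to $P_k(\hat h)$, which projects onto $\mathcal E_k(\hat h)$ by Proposition 2(a). ∎

The last step applies to any point of $\mathcal M\cap\mathcal L_n$ that no mode update improves. Hence any other order or grouping of the updates that descends from $g^1$ to such a point gives the same estimator.

### S.5 Proofs of Theorems 3 and 4

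We first check that $\mathcal T=\mathrm{span}(K)$. Near the true $\xi$, we have $R\{h(\xi)\}=h(\xi)$, so $\mathrm{span}(K)\subseteq\mathcal T$. Conversely, apply Gram–Schmidt to $(P_k(x)\Gamma_k,\ Q_k(x)\Gamma_{0k})$, using the true bases. Expressing $R(x)$ in the resulting bases gives $R(x)=h\{\xi(x)\}$, with $\xi(x)$ smooth near $h_0$ and equal to the true value at $h_0$. So $\mathcal T\subseteq\mathrm{span}(K)$.

**Theorem 4.** In coordinates, $\mathrm{cov}(Z)=J^{-1}$ and $\Pi=K(K^\top JK)^\dagger K^\top J$. Thus
$$
V_{\rm ENV}=\mathrm{cov}(\Pi Z)=K(K^\top JK)^\dagger K^\top=J^{-1/2}P_{J^{1/2}K}J^{-1/2}.
$$
For the separable model, use (3) with every $P_k\equiv I$. The proof of (5) and the argument just given then yield the same formula for $V_{\rm OLS}$, with $H$ in place of $K$. Finally, $\mathrm{span}(K)\subseteq\mathrm{span}(H)$, because $\phi$ is a smooth function of $\xi$. This gives the identity for the difference and its sign. ∎

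**Theorem 3.** The first assertion follows by applying a fixed linear map to $b$. For (6), evaluate all parameters at the truth and put $P=\bigotimes P_k$. The space $\mathcal T=\mathrm{span}(K)$ is the sum of the following subspaces.

- Varying $\Theta$ gives $\mathcal T_\Theta=\{(P\alpha,0):\alpha\in\mathbb R^{r\times p}\}$.
- Varying the $\Omega_k$ and $\Omega_{0k}$ gives a space $\mathcal T_\Omega$ whose coefficient component is zero.
- Rotating the $k$th envelope gives $\mathcal T_k=\{(W\beta,\ W\Sigma-\Sigma W)\}$, where $W$ acts on mode $k$ as $\Gamma_{0k}A\Gamma_k^\top-\Gamma_kA^\top\Gamma_{0k}^\top$ and $A$ is arbitrary.

Rotations within an envelope or its complement are absorbed by the first two spaces.

Let $O_k$ act on mode $k$ as the reflection $P_k-Q_k$. The map $(\alpha,\Delta)\mapsto(O_k\alpha,O_k\Delta O_k)$ preserves (1). It equals $-I$ on $\mathcal T_k$ and $I$ on all the other listed spaces. Also $\mathcal T_\Theta\perp\mathcal T_\Omega$. So the spaces are mutually orthogonal, and the projections of $Z$ onto them are independent. The space $\mathcal T_\Theta$ contributes $\Sigma_X^{-1}\otimes P\Sigma P=U_\Gamma$ to the coefficient covariance, and $\mathcal T_\Omega$ contributes nothing.

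With $E=A\Omega_k-\Omega_{0k}A$, the element of $\mathcal T_k$ indexed by $A$ has squared norm
$$
\mathrm{tr}(\Omega_{0k}^{-1}A\Xi_kA^\top)+\frac r{r_k}\mathrm{tr}(\Omega_{0k}^{-1}E\Omega_k^{-1}E^\top)=\mathrm{vec}(A)^\top J_k\mathrm{vec}(A).
$$
By Proposition 2(a), the derivative of $P_k(\cdot)$ in the direction of this element is $\Gamma_{0k}A\Gamma_k^\top+\Gamma_kA^\top\Gamma_{0k}^\top$. So the element vanishes only if $A=0$, and $J_k>0$. The projection of $Z$ onto $\mathcal T_k$ therefore has $\mathrm{vec}(A)\sim N(0,J_k^{-1})$. Its coefficient component is $D_k\mathrm{vec}(A)$, and summing the covariances gives (6). ∎
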